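# Identifying Languages From Finitely Many Stochastic Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random positive examples are needed to identify exactly the language of a stochastic regular grammar with no rare productions. If the grammar has $n$ nonterminals and chooses its productions with a fair coin and $k$ coins of unknown bias, the answer is $2^{\Theta(n^{2k+1})}$ for each fixed $k$, and it is doubly exponential when $k$ is unrestricted.

## 1 Introduction

Gold [8] proved that the regular languages cannot be identified in the limit from positive examples. Horning [10] showed that randomness in the examples can remove the obstacle, and Angluin [2] explained when it does. If the distribution is arbitrary, random examples add only as much power as a supply of coin tosses. If it belongs to an effectively given list, such as the list of stochastic context-free grammars with rational probabilities, then the distribution itself can be identified in the limit, and the language is obtained as its support.

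This method identifies more than the language. Angluin introduces it with the problem of naming the bias of a coin, for which no sample size fixed in advance is enough, because two biases may be arbitrarily close. But the language of a grammar does not depend on the biases of the coins that choose its productions. Suppose we want only the language, and suppose every bias lies between $1/3$ and $2/3$, so that no production can hide by being rare. Do the coins still matter?

Later work does not seem to address this question. Denis and Esposito [6] identify probabilistic automata in the limit. Abe and Warmuth [1] show that polynomially many examples suffice to approximate the distribution of such an automaton, and Clark and Thollard [4] approximate the language when the automaton is deterministic. Kalavasis, Mehrotra, and Velegkas [12] study rates of identification whose constants depend on the distribution. Daca, Henzinger, Křetínský, and Petrov [5] assume, as we do, a lower bound on the transition probabilities, and ask which distances between Markov chains can then be estimated. For exact identification of a regular language, routine arguments give a singly exponential lower bound and a doubly exponential upper bound, and we know of nothing sharper.

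We show that every coin matters. With $n$ nonterminals, a fair coin, and a fixed number $k$ of other coins, the number of examples necessary and sufficient is

$$2^{\Theta(n^{2k+1})}\ \text{ if the biases are unknown,}\qquad 2^{\Theta(n^{k+1})}\ \text{ if they are known.}$$

If the number of coins is unrestricted, then $2^{2^{\Omega(n/\log n)}}$ examples are needed even when all the biases are known. The lower bounds come from pairs of regular grammars that have no rare productions and generate different languages, but whose distributions are extremely close.

The bounds for fixed $k$ also hold for linear grammars with a center marker. For this class, no halting algorithm can identify the language from a complete presentation, even given $n$. Thus random positive examples accomplish something here that positive and negative examples together do not. Finally, we show that the doubly exponential behavior of regular grammars requires an ambiguous source. An unambiguous source is separated from all its competitors, ambiguous or not, by singly exponentially many examples.

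## 2 Preliminaries

### 2.1 Grammars and coins

Logarithms are to the base 2. The terminal symbols are $0$, $1$, and $\#$. A *marked linear grammar* has productions of the forms

$$X\to aY,\qquad X\to Ya,\qquad X\to\#,$$

where $X$ and $Y$ are nonterminals and $a\in\{0,1\}$. It is *regular* if the second form does not occur, in which case $\#$ is just an end marker. A derivation of a string of length $\ell$ has exactly $\ell$ steps.

A *$k$-coin grammar* is a marked linear grammar in which every nonterminal

- derives at least one terminal string,
- has exactly two productions, possibly identical, labelled heads and tails, and
- is assigned one of the coins $0,1,\ldots,k$.

Coin 0 is fair. The other coins have real biases $p=(p_1,\ldots,p_k)\in[1/3,2/3]^k$. A nonterminal is rewritten according to an independent toss of its coin.

If $G$ has at most $n$ nonterminals, then from any point a derivation ends within $n$ steps with probability at least $3^{-n}$. Hence its expected length is at most $n3^n$, and we obtain a distribution $D_{G,p}$ on strings. For every $p$, the support of $D_{G,p}$ is the language $L(G)$.

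### 2.2 Criteria of identification

Let $\mathcal C$ be either REG, the regular grammars, or LIN, the marked linear grammars. Let $\mathcal C(n,k)$ be the set of $k$-coin grammars in $\mathcal C$ with at most $n$ nonterminals. A *rule* maps samples to grammars. It may be randomized and need not be computable. It *identifies* $(G,p)$ *from $m$ examples* if, on $m$ independent draws from $D_{G,p}$, it outputs a grammar for $L(G)$ with probability at least $2/3$.

The sample size for *unknown* biases, $U_{\mathcal C}(n,k)$, is the least $m$ such that a single rule identifies $(G,p)$ from $m$ examples for all $G\in\mathcal C(n,k)$ and all $p$. The sample size for *known* biases, $K_{\mathcal C}(n,k)$, is defined in the same way, except that the rule may depend on $p$.

Clearly $K_{\mathcal C}\le U_{\mathcal C}$, and both are at least as large for LIN as for REG. Taking $k=n$ allows each nonterminal its own coin.

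### 2.3 The minimum distance machine

As in [2], let

$$d_*(D,D')=\sup_x|D(x)-D'(x)|,$$

and let $D\langle m\rangle$ be the empirical distribution of $m$ examples from $D$.

Let $\mathcal F$ be the family of pairs $(G,p)$ with $G\in\mathcal C(n,k)$, where $p$ is either arbitrary or fixed. The *minimum distance machine* for $\mathcal F$ finds $(G',p')\in\mathcal F$ that minimizes $d_*(D_{G',p'},D\langle m\rangle)$ to within $1/\sqrt m$, and outputs $G'$.

This is effective, given approximations to $p$ when $p$ is fixed. There are finitely many grammars, and $d_*$ is approximately computable [2, Lemma 13]. Also, by coupling the tosses, changing each bias by at most $\epsilon$ moves a distribution by at most $\epsilon n3^n$, so it suffices to search a finite grid of biases.

Call $(G,p)$ *$\eta$-isolated* if $d_*(D_{G,p},D_{G',p'})\ge\eta$ for every $(G',p')\in\mathcal F$ with $L(G')\ne L(G)$.

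**Lemma 1** *The minimum distance machine identifies every $\eta$-isolated member of $\mathcal F$ from $m$ examples, provided $m>25/\eta^2$.*

*Proof.* Write $D=D_{G,p}$. The expectation of $d_*(D,D\langle m\rangle)^2$ is at most

$$\sum_x \mathrm{Var}\big(D\langle m\rangle(x)\big)\le 1/m.$$

So $d_*(D,D\langle m\rangle)\le2/\sqrt m$ with probability at least $3/4$. In that event the chosen distribution is within $3/\sqrt m$ of $D\langle m\rangle$, and hence within $5/\sqrt m<\eta$ of $D$. Its support is therefore $L(G)$. □

## 3 Upper bounds

In this section we bound the distance between distributions with different supports. The method combines two known results.

### 3.1 Short strings and small minima

The first is due to Harju and Karhumäki [9]; see also Worrell [15]. We repeat their argument because we need it for real weights.

**Lemma 2** *Let $G,G'\in\mathrm{LIN}(n,k)$. If $D_{G,p}$ and $D_{G',p'}$ agree on all strings of length at most $2n$, then they are equal.*

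*Proof.* Let $R$ be the real algebra of the monoid $\{0,1\}^*\times\{0,1\}^*$, and let $\lambda$ be the empty word. This monoid lies in a product of two free groups, which is an orderable group. By the Malcev–Neumann theorem [14], the algebra of an ordered group over a field embeds in a division ring. Hence so does $R$.

Define a matrix $A$ over $R$, indexed by the $s\le2n$ nonterminals of the two grammars together. A production $X\to aY$ of probability $q$ contributes $q\cdot(a,\lambda)$ to $A_{XY}$, and a production $X\to Ya$ contributes $q\cdot(\lambda,a)$. Let $\beta_X$ be the probability of $X\to\#$. Let the row vector $\alpha$ be $1$ at the start symbol of $G$, $-1$ at that of $G'$, and $0$ elsewhere.

If $|u|+|v|=t$, then the coefficient of $(u,v)$ in $\alpha A^t\beta$ is the difference between the two probabilities of $u\#v^{\mathrm{rev}}$. So $\alpha A^t\beta=0$ for all $t<s$.

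Over the division ring, some $\alpha A^t$ with $t\le s$ is a left linear combination of $\alpha,\ldots,\alpha A^{t-1}$. Multiplying repeatedly by $A$ on the right shows that the same is true of every later vector $\alpha A^{t'}$. Thus $\alpha A^{t'}\beta=0$ for all $t'$. □

The second result is a special case of a theorem of Jeronimo, Perrucci, and Tsigaridas [11]. Let $\|g\|_1$ be the sum of the absolute values of the coefficients of a polynomial $g$.

**Lemma 3** *Let $v\ge0$, let $d\ge2$ be even, and let $H\ge d$. Suppose $g\in\mathbb Z[x_1,\ldots,x_v]$ has degree at most $d$, satisfies $\|g\|_1\le H$, and is positive throughout $[1/3,2/3]^v$. Then on this cube,*

$$g\ge H^{-(10d)^v}.$$

The Appendix states their theorem and derives this form of it.

### 3.2 The number of examples that suffices

**Theorem 4** *For all $n\ge1$ and $k\ge0$,*

$$\log U_{\mathrm{LIN}}(n,k)\le2(40n)^{2k+1}+5,\qquad \log K_{\mathrm{LIN}}(n,k)\le2(40n)^{k+1}+5,$$

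*and $\log U_{\mathrm{REG}}(n,k)\le2^{n+4}$. The minimum distance machine achieves these bounds.*

*Proof.* Fix $G,G'\in\mathrm{LIN}(n,k)$ with different languages, and put

$$g=4^{2n}\sum_{|x|\le2n}\big(D_{G,p}(x)-D_{G',p'}(x)\big)^2.$$

For unknown biases, regard $g$ as a polynomial in the $v=2k$ variables $p,p'$. For known biases, set $p'=p$, so that $v=k$. The two supports differ at every point of the cube, so $g$ is positive on the cube by Lemma 2.

The probability of a derivation with at most $2n$ steps is a product of at most $2n$ factors of the form $1/2$, $p_i$, or $1-p_i$. After multiplication by $2^{2n}$, it is an integer polynomial of degree at most $2n$ and norm at most $2^{4n}$. Each grammar has fewer than $2^{2n+1}$ such derivations. Therefore $g$ is an integer polynomial of degree at most $4n$, and $\|g\|_1\le2^{12n+4}$.

Since $\sum_x|D_{G,p}(x)-D_{G',p'}(x)|\le2$, we have $g\le2^{4n+1}d_*(D_{G,p},D_{G',p'})$. Lemma 3 now gives

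$$d_*(D_{G,p},D_{G',p'})\ \ge\ 2^{-4n-1-(12n+4)(40n)^v}\ \ge\ 2^{-(40n)^{v+1}}.$$

The first two bounds follow from Lemma 1.

If both grammars are regular, the subset construction gives deterministic automata with at most $2^n$ states for their languages, with the end marker omitted. So the languages differ on a string of length at most $2^{n+1}$. This string has probability 0 under one grammar and at least $3^{-2^{n+1}}$ under the other. Lemma 1 gives the third bound, which completes the proof of Theorem 4. □

### 3.3 Comparison with complete presentations

For regular grammars, a learner could simply wait for a string on which two candidate languages differ. For marked linear grammars this is not an effective strategy, even with negative information. A machine with a membership oracle can produce a complete presentation for itself, so the following covers complete presentations.

**Theorem 5** *There is no probabilistic machine that, for all $n$ and all $G\in\mathrm{LIN}(n,0)$, given $n$ and a membership oracle for $L(G)$, halts with probability 1 and outputs a grammar for $L(G)$ with probability at least $2/3$.*

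*Proof.* Suppose $M$ is such a machine. Given $G,G'\in\mathrm{LIN}(n,0)$, we decide whether $L(G)=L(G')$.

Membership in both languages is decidable. Simulate $M$ with oracle $L(G)$ on all sequences of tosses, until halting runs of total probability greater than $5/6$ have been found. These runs query a finite set $Q$ of strings. If the languages differ on $Q$, they are unequal. Otherwise the same runs occur with oracle $L(G')$. With that oracle, $M$ then outputs a grammar for $L(G)$ with probability greater than $1/2$, and a grammar for $L(G')$ with probability at least $2/3$. So the languages are equal.

However, equivalence of nondeterministic two-tape automata over $\{0,1\}$ is undecidable [7]. Under the correspondence $(u,v)\mapsto u\#v^{\mathrm{rev}}$, this is equivalence of marked linear grammars with any number of productions per nonterminal. It remains to reduce to two productions.

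Given two such grammars with non-empty languages, delete the nonterminals that derive no terminal string. Choose $t\ge1$ so that no nonterminal of either grammar has more than $2^t$ productions. Regard $X\to\#$ as writing on the left, and replace each step by $t+1$ fair tosses. The first toss chooses a side, and the other $t$ choose a production that writes on that side, with choices duplicated as necessary. Each of the first $t$ tosses writes $0$ on the chosen side, and the last writes the terminal of the production. This applies the same injective padding to both languages, and so preserves equality and inequality. □

The contrast between language equivalence and weighted equivalence for two-tape automata is classical [7, 9]. Theorems 4 and 5 turn it into a contrast between sources of examples, valid for all real biases in $[1/3,2/3]$.

## 4 Lower bounds

The exponents in Theorem 4 come from a bound for arbitrary polynomials. Our polynomials are very special, since they are positive for a combinatorial reason: some string has a derivation in only one of two grammars. The main result of this section is that the exponents are nevertheless exact.

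### 4.1 Motivation: Hiding a small number

A small number $e$ can be stored without any rare event, as a coin of bias $(1-e)/2$. If this coin is tossed $t$ times, the expectation of $(-1)^{\text{number of heads}}$ is $e^t$. So the parity of $b$ tosses of the coin storing $e$ imitates one toss of the coin storing $e^b$. A chain of such coins stores

$$2^{-1},\ 2^{-b},\ 2^{-b^2},\ \ldots\ .$$

Repeated powering of this kind is the usual way to obtain very small quantities from polynomial equations; see [11, Example 13].

The difficulty is that cancellation between probabilities does not remove a string from a language. A string is absent only if it has no derivation at all. We therefore attach to each link of the chain a small automaton, which switches the link off on words where it would contribute nothing anyway. The automata are chosen so that there is a long word on which every link is off. Checking the levels of a counter separately in this way is an idea familiar from Meyer and Stockmeyer [13].

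### 4.2 A telescoping identity

Fix integers $h\ge0$ and $b\ge2$. Let $r$ be the least integer with $2^r\ge2h+2$, and let $\Gamma=\{0,1,\ldots,2^r-1\}$. For $w\in\Gamma^*$ and $0\le j\le h$, let $c_j(w)$ be the number of symbols of $w$ that are at least $j$, and put

$$e_j=2^{-b^j},\qquad u_j(w)=e_j^{\,c_j(w)},\qquad \delta=2^{-b^{h+1}}.$$

For $j<h$, let $R_j$ be the set of words that, after deletion of all symbols less than $j$, consist of zero or more blocks of the following form: $b-1$ copies of $j$, then one symbol greater than $j$. Let $R_h$ be the set of words with $c_h(w)\ge b$.

Each $R_j$ is accepted by a deterministic automaton with $b+1$ states, which needs to know only whether each symbol is less than, equal to, or greater than $j$. Let $\chi_j(w)$ be $0$ if $w\in R_j$ and $1$ otherwise.

**Lemma 6** *Some word $w^*$ belongs to all of $R_0,\ldots,R_h$. Moreover, on every word of $\Gamma^*$,*

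$$0\ \le\ u_0-\sum_{j=0}^{h}\chi_ju_j+\sum_{j=0}^{h-1}\chi_ju_{j+1}\ \le\ \delta. \tag{1}$$

*Proof.* Let $w^*$ have length $b^{h+1}$, and let its $t$-th symbol be the largest $i$ such that $b^i$ divides $t$. These symbols are at most $h+1$, so they lie in $\Gamma$. The symbols that are at least $j$ occur at the positions $b^jt'$ with $1\le t'\le b^{h+1-j}$, and they exceed $j$ exactly when $b$ divides $t'$. Hence $w^*\in R_j$ for $j<h$, and $c_h(w^*)=b$.

If $j<h$ and $w\in R_j$, then $c_j(w)=b\,c_{j+1}(w)$, and so $u_j(w)=u_{j+1}(w)$. It follows that on every word,

$$\chi_j\,(u_j-u_{j+1})=u_j-u_{j+1}.$$

The middle expression in (1) therefore equals

$$u_0-\sum_{j<h}(u_j-u_{j+1})-\chi_hu_h=(1-\chi_h)\,u_h.$$

This is $0$ outside $R_h$, and on $R_h$ it lies between $0$ and $e_h^b=\delta$. □

### 4.3 Close distributions with different supports

For $1\le i\le h$, give coin $i$ the bias $(1-e_i)/2$. All these biases lie in $[3/8,1/2]$.

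**Theorem 7** *Let $h\ge0$, $b\ge2$, and $I\subseteq\{1,\ldots,h\}$. There are regular $h$-coin grammars $G$ and $G'$, each with $O\big(b(h+1)\log(h+2)\big)$ nonterminals, such that*

1. *apart from the fair coin, $G$ uses only coins in $I$, and $G'$ uses only coins outside $I$,*
2. *$L(G)\ne L(G')$, and*
3. *with the biases above, the total variation distance between their distributions is at most $2^{-b^{h+1}}$.*

*Proof.* Each grammar will generate a random word $w\in\Gamma^*$ followed by one bit. The bit is computed by a *tester*, a finite probabilistic automaton that reads $w$. We use four kinds of testers.

- $Z$ always outputs 0.
- $E$ tosses the fair coin once for each symbol and once at the end, and outputs 1 if all the tosses are heads. It outputs 1 with probability $u_0/2$.
- $F(j)$ outputs 0 if $w\in R_j$, and a fair bit otherwise. It outputs 1 with probability $\chi_j/2$.
- $T(\sigma,j,i)$, where $\sigma=\pm1$ and $i\in\{j,j+1\}$, tosses a coin of bias $(1-e_i)/2$ once for each symbol that is at least $i$. It outputs 1 if $w\notin R_j$ and $(-1)^{\text{number of heads}}=\sigma$. It outputs 1 with probability $\chi_j(1+\sigma u_i)/2$.

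For $i\ge1$, the last tester uses coin $i$. For $i=0$ the bias is $1/4$, and it uses two fair tosses instead. Every tester has at most $2(b+1)$ states. It makes at most two tosses per symbol and at most one fair toss at the end, and it examines a symbol only by comparing it with one fixed number $j$.

We give each grammar a list of $2^r$ testers. In the first position, $G$ has $E$ and $G'$ has $Z$. Apart from the initial $u_0$, expression (1) has $2h+1$ terms, each of the form $\sigma\chi_ju_i$. We use one position for each term, as follows.

| | tester of $G$ | tester of $G'$ |
|---|---|---|
| $i\in I$ | $T(\sigma,j,i)$ | $F(j)$ |
| $i\notin I$ | $F(j)$ | $T(-\sigma,j,i)$ |

In either row, the probability of output 1 for $G$ minus that for $G'$ is $\sigma\chi_ju_i/2$. Any remaining positions hold $Z$ in both lists. This assignment respects condition 1.

Let $P(w)$ be the probability that a uniformly chosen tester from the list of $G$ outputs 1 on $w$, and define $P'(w)$ in the same way for $G'$. Then $P-P'$ is $2^{-r-1}$ times the expression in (1), so

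$$0\le P(w)-P'(w)\le\delta\quad\text{for every }w. \tag{2}$$

On $w^*$ every $\chi_j$ vanishes, and $E$ is the only tester that can output 1. Hence

$$P(w^*)>0\quad\text{and}\quad P'(w^*)=0. \tag{3}$$

Each grammar now carries out the following procedure, in which every toss writes one terminal.

1. Choose a tester from the list by $r$ fair tosses, writing $0$ for each toss.
2. Toss the fair coin. On tails, write $1$ and go to step 4. On heads, write $0$.
3. Make $r$ fair tosses and write their outcomes. These are the binary digits of the next symbol of $w$, most significant first. Make two more tosses to update the tester, writing $0$ for each and ignoring any that is not needed. Go to step 2.
4. Make one fair toss, which the tester may use, and write the output of the tester. Then write $\#$, using a nonterminal with two identical productions.

The choice of tester and the final marker take $2^r$ nonterminals. For each state of each tester, steps 2 and 4 take one nonterminal apiece. The digits take at most $3r$, recording the position and the comparison with $j$ so far. The two updating tosses take at most $3+6$, recording the comparison and then also the first outcome. The total is at most

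$$2^r+2^r\cdot2(b+1)(3r+11).$$

Since $2^r<4h+4$, this is within the stated bound. Every nonterminal derives a terminal string.

The string written is an injective encoding of $w$ and the output bit, and the encoding is the same for both grammars. The word $w$ has the same distribution in both, and it is independent of the choice of tester. So the total variation distance is the expectation of $|P(w)-P'(w)|$, which is at most $\delta$ by (2). By (3), the encoding of $w^*$ with output 1 belongs to $L(G)$ and not to $L(G')$. This completes the proof of Theorem 7. □

### 4.4 The number of examples that is necessary

**Theorem 8** *Let $\mathcal C$ be REG or LIN. For each fixed $k\ge0$,*

$$\log U_{\mathcal C}(n,k)=\Theta(n^{2k+1})\qquad\text{and}\qquad\log K_{\mathcal C}(n,k)=\Theta(n^{k+1}).$$

*With no restriction on the number of coins, both $\log\log K_{\mathcal C}(n,n)$ and $\log\log U_{\mathcal C}(n,n)$ are $\Omega(n/\log n)$. They are $O(n)$ for REG and $O(n\log n)$ for LIN.*

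*Proof.* The upper bounds follow from Theorem 4.

Suppose one rule identifies both grammars of Theorem 7 from $m$ examples. The event that it outputs a grammar for $L(G)$ has probability at least $2/3$ under $G$ and at most $1/3$ under $G'$. The two distributions on samples have total variation distance at most $m\delta$. Hence $m\delta\ge1/3$, and

$$\log m\ge b^{h+1}-2.$$

For known biases, take $h=k$, and take $b$ as large as $n$ nonterminals permit, so that $b=\Theta(n)$. Both grammars use the same list of $k$ biases. Thus $\log K_{\mathrm{REG}}(n,k)=\Omega(n^{k+1})$.

For unknown biases, take $h=2k$, $I=\{1,\ldots,k\}$, and again $b=\Theta(n)$. Each grammar uses at most $k$ biased coins, so after renumbering the coins of $G'$, both belong to $\mathrm{REG}(n,k)$. Thus $\log U_{\mathrm{REG}}(n,k)=\Omega(n^{2k+1})$.

Finally, take $b=2$ and $h=\lfloor cn/\log n\rfloor$ for a sufficiently small constant $c>0$. For large $n$, both grammars belong to $\mathrm{REG}(n,n)$ and use a common list of biases. Thus $\log K_{\mathrm{REG}}(n,n)\ge2^{h+1}-2$. □

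## 5 Unambiguous sources

Taking $I$ empty in Theorem 7 shows that one of the two close grammars may use only the fair coin. We now show that in the doubly exponential case neither can be unambiguous. Here a grammar is *unambiguous* if each string has at most one derivation, with identical productions counted as one.

A *representation of dimension $s$* of a function $z:\{0,1\}^*\to\mathbb R$ consists of a row vector $\alpha$, a column vector $\beta$, and $s\times s$ matrices $M_0,M_1$ such that $z(w)=\alpha M_w\beta$. Here $M_w$ is the product of the matrices of the letters of $w$. We use three standard facts. Direct sums represent sums and differences. Tensor products represent pointwise products. A nonzero function with a representation of dimension $s$ is nonzero on some word of length less than $s$.

We need a quantitative form of the last fact, which we prove in the Appendix. The norms are Euclidean norms and the corresponding operator norms.

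**Lemma 9** *Let $z$ have a representation of dimension $s$, and let $B\ge2$ and $\ell\ge1$. Suppose that $\|\alpha\|\le B$, $\|\beta\|\le B$, and $\|M_v\|\le B$ whenever $|v|\le\ell$. If $|z(w)|\ge1$ for some $w$ of length $\ell$, then*

$$|z(u)|\ge(sB\ell)^{-O(s)}$$

*for some $u$ of length less than $s$.*

**Theorem 10** *Let $G,G'\in\mathrm{REG}(n,n)$ have different languages, and let $G$ be unambiguous. Then for all $p$ and $p'$,*

$$d_*(D_{G,p},D_{G',p'})\ge2^{-O(n^4)}.$$

*Proof.* Let $\eta$ be this distance. For $w\in\{0,1\}^*$, put $f(w)=D_{G,p}(w\#)$ and $f'(w)=D_{G',p'}(w\#)$. Let $L$ and $L'$ be the supports of $f$ and $f'$, and let $\chi$ be the characteristic function of $L$.

The production probabilities give representations of $f$ and $f'$ of dimension at most $n$, whose nonzero entries lie in $[1/3,1]$. Since $G$ is unambiguous, replacing each nonzero entry of its representation by 1 gives a representation of $\chi$. Replacing each by its reciprocal gives a representation of the function that is $1/f$ on $L$ and $0$ elsewhere.

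First suppose $L'\not\subseteq L$. Then $f'-\chi f'$ is nonzero and has a representation of dimension at most $n+n^2$. So $L'\setminus L$ contains a word of length less than $n+n^2$, and $\eta\ge3^{-n-n^2}$.

Now suppose $L'$ is a proper subset of $L$. Let $y$ be $f'/f$ on $L$ and $0$ elsewhere, and let $z=y-\chi$. For every $w$,

$$|z(w)|\le3^{|w|+1}\eta. \tag{4}$$

Let $\ell$ be the least length of a word on which $|z|\ge1$. Since $z=-1$ on $L\setminus L'$, the subset construction gives $\ell\le2^{n+1}$. If $\ell=0$, then (4) finishes the proof, so assume $\ell\ge1$. On words shorter than $\ell$, both $y$ and $\chi$ are at most 2.

The tensor product gives a representation of $y$ of dimension at most $n^2$. In this representation and in that of $\chi$, all nonzero entries lie in $[1/3,3]$, and each letter matrix has row sums at most 6. Delete from both every index that lies on no path of nonzero entries from $\alpha$ to $\beta$. This does not change the functions.

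Consider either representation and two remaining indices $i,j$. Some word $u$ leads from $\alpha$ to $i$, and some word $u'$ leads from $j$ to $\beta$, with $|u|,|u'|<n^2$. Since all entries are nonnegative, the value of the function on $uvu'$ is at least $3^{-2n^2}(M_v)_{ij}$. Consequently

$$(M_v)_{ij}\le2\cdot3^{2n^2}\quad\text{whenever }|v|\le\ell-2n^2.$$

Any word of length at most $\ell$ consists of such a word $v$, or the empty word, followed by at most $2n^2$ letters. Each of these letters multiplies the largest row sum by at most 6. So all products of length at most $\ell$ have norm $2^{O(n^2)}$.

The direct sum therefore represents $z$ and satisfies the hypotheses of Lemma 9, with $s\le n^2+n$ and $B=2^{O(n^2)}$. Hence $|z(u)|\ge2^{-O(n^4)}$ for some $u$ with $|u|<n^2+n$. By (4), $\eta\ge2^{-O(n^4)}$, which completes the proof of Theorem 10. □

Together with Lemma 1, this gives:

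**Corollary 11** *The minimum distance machine for $\mathrm{REG}(n,n)$ with unknown biases identifies every unambiguous source from $2^{O(n^4)}$ examples.*

The machine is not told that the source is unambiguous. It rejects ambiguous competitors from the frequencies of short strings, even when the strings on which the languages differ are exponentially long and are very unlikely to appear in the sample.

## 6 Remarks

In the limit, modelling the distribution yields the language at no further cost [2]. With a finite sample, the cost depends on the number of distinct probabilities in the model, although the language is independent of their values. For each fixed $k$, one more coin multiplies the logarithm of the sample size by a factor of order $n$ if its bias is known, and of order $n^2$ if it is not.

The biases in Theorem 7 are dyadic rationals, so these grammars fall within Corollary 16 of [2]. The biases depend on $n$ and have long binary expansions, and the long expansions are necessary. If every production probability is a multiple of $1/q$, then Lemma 2 shows that distinct distributions are at distance at least $q^{-2n}$.

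For an unrestricted number of coins, our bounds on $\log\log U_{\mathrm{REG}}(n,n)$ differ by a factor of $\log n$. This is the cost of writing the symbols of $\Gamma$ in binary. Suppose instead that $\Gamma$ is used as the terminal alphabet, and that a nonterminal may have many productions, each of probability $\Omega(1/n)$. Then one nonterminal per tester state is enough, and the lower bound becomes $2^{2^{\Omega(n)}}$. We do not know whether the factor can be removed for a binary alphabet.

We also do not know whether the sample size has a computable bound for general stochastic context-free grammars. Our proof would need an analog of Lemma 2 with a computable length bound, and this would decide the equivalence of such grammars with rational probabilities.

## 7 Appendix

This section contains the proofs of Lemmas 3 and 9.

### 7.1 Proof of Lemma 3

If $v=0$, then $g$ is a positive integer and there is nothing to prove.

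For $v\ge2$ we use Theorem 1 of [11], which states the following. Let a subset of $\mathbb R^v$ be defined by $t$ equations and weak inequalities. Suppose that their polynomials, and also $g$, have integer coefficients of absolute value at most $H_0$ and degrees at most the even number $d$. If the minimum of $g$ on a compact connected component of the set is not zero, then its absolute value is at least

$$\Big(2^{4-v/2}\,\max\{H_0,\,2v+2t\}\,d^v\Big)^{-v2^vd^v}.$$

Our cube is defined by the $t=2v$ inequalities $3x_i-1\ge0$ and $2-3x_i\ge0$, and we may take $H_0=\max\{H,3\}$. Because $H\ge d\ge2$, the base is at most $H^{v+1+\log(96v)}$. For $v\ge2$ we have $v\big(v+1+\log(96v)\big)\le5^v$, and the lemma follows.

Finally, let $v=1$. If the minimum is attained at an endpoint, it is at least $3^{-d}\ge H^{-2d}$. Otherwise $g$ is not constant, and the minimum is attained at a root $\xi$ of the derivative $g'$. Let $f$ be the primitive irreducible integer polynomial of $\xi$, with leading coefficient $a$ and roots $\xi_1=\xi,\xi_2,\ldots$ .

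Since $f$ divides $g'$ in $\mathbb Z[x]$, its Mahler measure satisfies

$$\mu=|a|\prod_i\max\{1,|\xi_i|\}\le\|g'\|_1\le H^2.$$

Since $g(\xi)\ne0$, the resultant $a^{\deg g}\prod_ig(\xi_i)$ is a nonzero integer. Bounding $|g(\xi_i)|$ by $H\max\{1,|\xi_i|\}^{\deg g}$ for each $i>1$ gives

$$1\le g(\xi)\,H^d\mu^d\le g(\xi)\,H^{3d}.$$

This completes the proof of Lemma 3. □

### 7.2 Proof of Lemma 9

Let $\eta=\max_{|u|<s}|z(u)|$, and put

$$\tau=\frac1{4s\ell B^4},\qquad\Lambda=\frac{2sB}{\tau}.$$

We construct an almost invariant subspace by a version of Arnoldi's iteration [3] with threshold $\tau$.

Since $|z(w)|\ge1$, we have $\|\alpha\|\ge B^{-2}$. Put $q_1=\alpha/\|\alpha\|$. Suppose orthonormal row vectors $q_1,\ldots,q_t$ have been chosen, and some $q_iM_a$ is at distance greater than $\tau$ from their span. Then let $q_{t+1}$ be the normalized component of $q_iM_a$ orthogonal to that span. The process stops with at most $s$ vectors. Let $V$ be their span, and let $\Pi$ be the orthogonal projection onto $V$.

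Each $q_t$ is a linear combination of the vectors $\alpha M_u$ with $|u|<t$, whose coefficients have absolute values summing to at most $\Lambda^t$. Indeed, the sum is at most $B^2\le\Lambda$ for $t=1$, and each step multiplies the bound by at most $(1+sB)/\tau\le\Lambda$. Therefore $|q_t\beta|\le\Lambda^s\eta$ for every $t$.

Expanding $x\in V$ in the orthonormal basis, we obtain

$$|x\beta|\le s\Lambda^s\eta\,\|x\|\qquad\text{and}\qquad\|xM_a-xM_a\Pi\|\le s\tau\|x\|. \tag{5}$$

Write $w=a_1\cdots a_\ell$. Define $x_0=\alpha$ and $x_t=x_{t-1}M_{a_t}\Pi$, so that every $x_t$ lies in $V$. Then

$$\alpha M_{a_1\cdots a_t}-x_t=\sum_{i=1}^t\big(x_{i-1}M_{a_i}-x_i\big)M_{a_{i+1}\cdots a_t}.$$

If $\|x_i\|\le2B^2$ for all $i<t$, then by (5) the right side has norm at most

$$\ell\cdot s\tau\cdot2B^2\cdot B=\frac1{2B}.$$

It follows that $\|x_t\|\le B^2+1/(2B)\le2B^2$. By induction, both estimates hold for all $t\le\ell$. Hence

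$$1\le|z(w)|\le|x_\ell\beta|+\tfrac12\le2B^2s\Lambda^s\eta+\tfrac12.$$

Thus $\eta\ge1/(4B^2s\Lambda^s)$, where $\Lambda=8s^2\ell B^5$. This completes the proof of Lemma 9. □
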